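# Optimal Methods Using Trajectories of a Nonexpansive Semigroup for Viscosity Approximation and Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least worst-case error of methods that know a nonexpansive semigroup on a separable, infinite-dimensional Hilbert space only through $N$ complete trajectories. For the common fixed point nearest to a given point, or the value there of a resolvent of the generator, this error is exactly $R/\sqrt{N+1}$. For a common solution with a known equilibrium problem, measured by the sum of the distances to the two solution sets, it is exactly $R/(1+\sqrt N)$. Here $R$ bounds the initial distance to a solution. The lower bounds hold even for randomized methods and for gradient flows of $C^\infty$ convex functions.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C$ and $C_1$ are nonempty closed convex subsets of $H$, and $P_D$ is the metric projection onto a closed convex set $D$. A *nonexpansive semigroup* on $C$ is a family of mappings $T(s):C\to C$, $s\ge0$, such that

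(1) $\|T(s)x-T(s)y\|\le\|x-y\|$ for $x,y\in C$,

(2) $T(0)=I$ and $T(s+t)=T(s)T(t)$,

(3) $s\mapsto T(s)x$ is continuous on $[0,\infty)$ for each $x\in C$.

We write $\mathcal F$ for its set of common fixed points. Such a semigroup is the flow of $x'+Ax\ni0$ for a unique maximal monotone operator $A$, and $\mathcal F=A^{-1}0$. We call it a *smooth gradient flow* if $C=H$ and $A=\nabla\Psi$, where $\Psi$ is convex, is of class $C^\infty$, has a Lipschitz gradient, and attains its minimum.

Bifunctions $G:C_1\times C_1\to\mathbb R$ are always assumed to satisfy the following conditions for $x,y,z\in C_1$:

(A1) $G(x,x)=0$,

(A2) $G(x,y)+G(y,x)\le0$,

(A3) $G(x,\cdot)$ is convex and lower semicontinuous,

(A4) $\limsup_{t\downarrow0}G((1-t)x+tz,y)\le G(x,y)$.

Put $\mathrm{EP}(G)=\{x\in C_1:G(x,y)\ge0\ \text{for all } y\in C_1\}$, and let $S_r$ be the resolvent of $G$ (Lemma 2.2). Buong and Duong [1] considered the problem of finding

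$$p\in \mathrm{EP}(G)\cap\mathcal F. \tag{1.1}$$

Building on Halpern [2], Moudafi [3], Chen and Song [4], and S. Takahashi and W. Takahashi [5], they fixed a contraction $f$ of $H$ and used the scheme

$$u_k=S_{r_k}x_k,\qquad x_{k+1}=\mu_kf(u_k)+\beta_kx_k+\frac{\gamma_k}{s_k}\int_0^{s_k}T(s)P_Cu_k\,ds. \tag{1.2}$$

**Theorem 1.1** (see [1]). *Suppose that (1.1) has a solution. Let $\mu_k,\beta_k,\gamma_k\in(0,1)$ have sum one, with $\mu_k\to0$, $\sum\mu_k=\infty$ and $0<\liminf\beta_k\le\limsup\beta_k<1$. Let $s_k\to\infty$ with bounded increments, $\liminf r_k>0$ and $r_{k+1}-r_k\to0$. Then (1.2) converges in norm to the point $p=P_{\mathrm{EP}(G)\cap\mathcal F}f(p)$.*

Each step of (1.2) starts a new trajectory and follows it for a long time. How many trajectories are really needed, and could a better use of them give a faster method? For a linear semigroup, one trajectory gives $P_{\mathcal F}u$, by the mean ergodic theorem. It also gives the resolvent $J_\lambda u=(I+\lambda A)^{-1}u$, as a Laplace transform. For nonlinear semigroups both formulas fail.

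For a single mapping, the analogous question about residuals has an exact answer, due to Lieder and to Park and Ryu.

**Theorem 1.2** (see [6, 7]). *Let $\dim H=\infty$, and consider nonexpansive mappings $T:H\to H$ with a fixed point within distance $R$ of the initial point. Among deterministic methods using $N$ values of $T$, the least worst-case value of $\|x-Tx\|$ is $2R/(N+1)$. Halpern's iteration attains it.*

Lower bounds are also known for methods that use higher derivatives [8], proximal mappings [9], inexact gradients [10], or weak proximal steps [11]. Rates in norm for Halpern's iteration are known under error bounds [12]. These results do not answer our question. A trajectory contains infinitely many successive evaluations, and the affine examples used for Theorem 1.2 are solved by one orbit.

We use the following model. A *query* at $x\in H$ returns the whole curve

$$[0,\infty)\ni s\longmapsto T(s)P_Cx. \tag{1.3}$$

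An *$N$-query method* knows all the data of the problem except the semigroup. It makes $N$ queries and returns a point $\hat x$. Each query and the output may depend in any way on the earlier answers. A *randomized* method is a family of such methods indexed by a probability space, whose queries and output are measurable for each semigroup. The model contains (1.2) with arbitrary parameters, as well as its variants with other means, inertial terms, or hybrid projection steps.

Besides (1.1), we treat the problem of finding $p$ such that

$$v\in Bp,\qquad -v\in\lambda Ap\qquad\text{for some } v\in H. \tag{1.4}$$

Here $B$ is a known maximal monotone, $\alpha$-strongly monotone operator, and $0<\lambda\le\infty$. When $\lambda=\infty$, we assume $\mathcal F\neq\emptyset$ and read $\lambda A$ as the normal cone operator of $\mathcal F$. For $Bx=x-u$, the solution is $J_\lambda u$, with $J_\infty=P_{\mathcal F}$. For $B=I-f$ and $\lambda=\infty$, it is the viscosity limit $p=P_{\mathcal F}f(p)$.

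For $0<\tau<\infty$, define

$$M_\tau x=\frac1\tau\int_0^\infty e^{-s/\tau}T(s)P_Cx\,ds,\qquad M_\infty x=\operatorname*{w-lim}_{t\to\infty}\frac1t\int_0^tT(s)P_Cx\,ds, \tag{1.5}$$

the latter when $\mathcal F\ne\emptyset$. Each mean costs one query. For (1.4) we propose the method

$$x_1=B^{-1}0,\qquad x_{k+1}=(I+\tau_kB)^{-1}M_{\lambda\tau_k}x_k,\qquad \tau_k=\frac1{\alpha k}. \tag{1.6}$$

We prove the following statements when $H$ is separable and infinite-dimensional.

(i) For solvable problems (1.4) with $\|v\|\le\alpha R$, the least worst-case value of $\|\hat x-p\|$ is exactly $R/\sqrt{N+1}$. Method (1.6) attains it.

(ii) For problems (1.1) with a solution within distance $R$ of the initial point, the least worst-case value of

$$\operatorname{err}(\hat x)=\operatorname{dist}(\hat x,\mathrm{EP}(G))+\operatorname{dist}(\hat x,\mathcal F) \tag{1.7}$$

is exactly $R/(1+\sqrt N)$. For the distance to the intersection, no method guarantees less than $R$.

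(iii) With suitable parameters, the best of the first $N$ points $P_Cu_k$ of (1.2) has the optimal order $N^{-1/2}$ for the residual

$$\operatorname{res}(x)=\|x-S_1x\|+\sup_{0\le s\le1}\|x-T(s)P_Cx\|. \tag{1.8}$$

The exactly optimal methods in (ii), and in (i) for $\lambda=\infty$, are idealized, since they use $M_\infty$. The lower bounds apply to randomized methods and to smooth gradient flows, with no prescribed bound on the Lipschitz constant of the gradient.

Thus a nonlinear resolvent costs about $\varepsilon^{-2}$ complete trajectories at relative accuracy $\varepsilon$, whereas a linear one costs a single trajectory. Also, the rate $1/N$ that projections give for (1.7) cannot be obtained from trajectories.

The main work is to construct a convex function whose flow, even in infinite time, discloses only one new block of constraints per query. We use the resisting oracle technique of Nemirovsky and Yudin [13] and staggered thresholds as in [14]. The idea that many projections onto nearly parallel sets can imitate an isometry appears in Hundal's example [15]. The construction and the proofs are given in the next section.

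## 2. Main Results

We begin with four known facts.

**Lemma 2.1.** *If $D\subset H$ is nonempty, closed and convex, then for $x\in H$ and $y\in D$,*

$$\langle x-P_Dx,y-P_Dx\rangle\le0,\qquad \|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2 .$$

**Lemma 2.2** (see [16]). *For $r>0$ and $x\in H$ there is exactly one $S_rx\in C_1$ with*

$$G(S_rx,y)+\tfrac1r\langle S_rx-x,y-S_rx\rangle\ge0\quad\text{for all } y\in C_1. \tag{2.1}$$

*The mapping $S_r$ is firmly nonexpansive. Its fixed point set is $\mathrm{EP}(G)$, which is closed and convex.*

**Lemma 2.3** (see [17, 18]). *A nonexpansive semigroup on $C$ is generated by $-A$ for a unique maximal monotone $A$ with $\overline{D(A)}=C$. If $w\in Ap$, $x\in C$ and $t\ge0$, then*

$$\|T(t)x-p\|^2\le\|x-p\|^2-2\int_0^t\langle w,T(s)x-p\rangle\,ds. \tag{2.2}$$

**Lemma 2.4** (see [19]). *If $\mathcal F\ne\emptyset$, the weak limit $M_\infty x$ exists and belongs to $\mathcal F$.*

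Weak lower semicontinuity of the norm then gives

$$\|M_\infty x-p\|\le\|x-p\|,\qquad p\in\mathcal F. \tag{2.3}$$

Trajectories grow at most linearly, so $M_\tau$ is well defined for finite $\tau$ even if $\mathcal F=\emptyset$.

**Lemma 2.5.** *Let $0<\lambda\le\infty$, $-v\in\lambda Ap$ and $0<\tau<\infty$. Then, for $x\in H$,*

$$\|M_{\lambda\tau}x-p-\tau v\|^2\le\|x-p\|^2+\tau^2\|v\|^2. \tag{2.4}$$

*Proof.* With $y=M_{\lambda\tau}x$, the assertion reads

$$\|y-p\|^2\le\|x-p\|^2+2\tau\langle v,y-p\rangle. \tag{2.5}$$

If $\lambda=\infty$, then $y\in\mathcal F$, so $\langle v,y-p\rangle\ge0$ and (2.3) applies.

If $\lambda<\infty$, apply (2.2) to $P_Cx$ with $w=-v/\lambda$, and integrate against the probability density $(\lambda\tau)^{-1}e^{-t/(\lambda\tau)}$. By Jensen's inequality, Fubini's theorem and $p\in C$,

$$\|y-p\|^2\le\|x-p\|^2+\frac2\lambda\int_0^\infty e^{-s/(\lambda\tau)}\langle v,T(s)P_Cx-p\rangle\,ds .$$

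This is (2.5). □

We now construct the examples for the lower bounds. To see the idea, consider the constraints $\langle e_0+e_l,z\rangle\ge b$ for orthonormal vectors $e_l$, and suppose that $z$ violates all those with $l\ge k$ by the same amount. Projection onto the $k$th half-space removes half of each later violation. Reflection in its boundary removes all of it, so the later constraints are never seen. We replace each constraint by a block of constraints through which a gradient flow overshoots almost as a reflection does.

Fix an integer $N\ge1$ and numbers $0<\kappa<1$, $\rho\ge0$, $b>0$ and $0<\eta<1$.

**Lemma 2.6.** *For every sufficiently large integer $h\ge2$, with $q=1-1/h$ and $m=h^2$, the matrix*

$$\big(hq^{|i-j|}-1-\kappa^2\big)_{i,j=1}^m \tag{2.6}$$

*is positive semidefinite.*

*Proof.* The matrix $Q=(q^{|i-j|})$ is positive definite, because its entries are Fourier coefficients of the Poisson kernel. Put $\omega=(1,1-q,\dots,1-q,1)/(1+q)$. Since

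$$(1-q)\sum_{j=1}^mq^{|i-j|}=1+q-q^i-q^{m+1-i},$$

we have $Q\omega=(1,\dots,1)$. The Cauchy–Schwarz inequality gives, for $t\in\mathbb R^m$,

$$\Big(\sum_it_i\Big)^2\le\langle Q\omega,\omega\rangle\langle Qt,t\rangle=\frac{h+2q}{1+q}\langle Qt,t\rangle .$$

As $\kappa<1$, we have $(1+\kappa^2)(h+2q)/(1+q)\le h$ for large $h$. □

Fix such an $h$ and put $L=Nm+1$. Divide $\{1,\dots,L\}$ into consecutive blocks $I_1,\dots,I_N$ of length $m$ and a last block $I_{N+1}=\{L\}$. We write $I_{<k}$, $I_{\ge k}$ and $I_{>k}$ for the corresponding unions of blocks.

In a finite-dimensional Euclidean space $E$, choose orthonormal vectors $e_0,\dots,e_{N+1}$ and, for each $k\le N$, a family $(\zeta_i)_{i\in I_k}$ with Gram matrix (2.6). Choose these families orthogonal to one another and to all the $e_l$. Set

$$n_i=e_0+\kappa e_k+\zeta_i\quad(i\in I_k,\ k\le N),\qquad n_L=e_0+\rho e_{N+1}. \tag{2.7}$$

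Then

$$\langle n_i,n_j\rangle=\begin{cases}hq^{|i-j|},& i,j\in I_k,\ k\le N,\\ 1,& i,j\text{ in different blocks.}\end{cases} \tag{2.8}$$

In particular, all these inner products are positive. Define

$$\ell_i(z)=b-3k\eta-\langle n_i,z\rangle\quad(i\in I_k),\qquad K=\{z\in E:\ell_i(z)\le0\text{ for all }i\}. \tag{2.9}$$

Note that $be_0\in K$. Choose $\varepsilon\in(0,1)$ so small that

$$(1+q/h)(1-3L\varepsilon)\ge1. \tag{2.10}$$

Call an index $j$ *active at $z$* if

$$\ell_j(z)\ge0\qquad\text{and}\qquad \ell_i(z)\le\varepsilon\ell_j(z)\quad\text{for all } i<j. \tag{2.11}$$

This is a closed condition on $z$.

**Lemma 2.7.** *There are nonnegative convex $C^\infty$ functions $\Phi,\Phi_1,\dots,\Phi_N$ on $E$, with Lipschitz gradients, such that:*

(i) *the zero set of $\Phi$ is $K$;*

(ii) *$-\nabla\Phi(z)=\sum_ig_i(z)n_i$, where each $g_i\ge0$ is continuous and vanishes wherever $i$ is not active;*

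(iii) *$\Phi_k(z)$ depends only on the numbers $\langle n_i,z\rangle$ with $i\notin I_{>k}$, and $\Phi=\Phi_k$ on the open set where no index of $I_{>k}$ is active;*

(iv) *$\sum_ig_i$ has a positive lower bound on $\{z:\ell_L(z)\ge\eta\}$.*

*Proof.* Let $\Theta$ be the $C^\infty$ function with $\Theta=0$ on $(-\infty,0]$ and $\Theta''(r)=e^{-1/r}$ for $r>0$. Put $\chi(r)=\Theta(2r-1)/\Theta(1)$. Let $\Lambda$ be the Minkowski functional of the convex set $\{s\in\mathbb R^L:\sum_i\chi(s_i)\le1\}$. It is convex and positively homogeneous, and it vanishes exactly when all $s_i\le0$. Elsewhere it is the unique positive solution of

$$\sum_i\chi(s_i/\Lambda)=1, \tag{2.12}$$

and $\max_is_i\le\Lambda\le2\max_is_i$.

By the implicit function theorem, $\Lambda$ is $C^\infty$ on $\{\Lambda>0\}$. There $\partial_j\Lambda\ge0$, with equality unless $s_j>\Lambda/2$. Euler's identity and $s_j\le\Lambda$ give $\sum_j\partial_j\Lambda\ge1$.

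Near a point with $\Lambda=1$, nonpositive coordinates do not contribute to (2.12). Replacing them by zero therefore changes no derivative of $\Lambda$, and it puts the point in the compact set $\{\Lambda=1\}\cap[0,1]^L$. By homogeneity,

$$\|D^j\Lambda\|\le c_j\Lambda^{1-j}\quad\text{on }\{\Lambda>0\}$$

for some constants $c_j$. Every derivative of $\Theta$ vanishes to infinite order at $0$, and $\Lambda$ is Lipschitz. Hence $\Theta\circ\Lambda$ is $C^\infty$ on $\mathbb R^L$, with all derivatives zero on $\{\Lambda=0\}$. It is convex, and its Hessian is bounded because $\Theta''\le1$ and $\Theta'(r)\le r$ for $r\geq0$.

Put $\sigma_i=(\varepsilon/2)^i$ and

$$\Phi(z)=\Theta\big(\Lambda(\sigma_1\ell_1(z),\dots,\sigma_L\ell_L(z))\big).$$

Define $\Phi_k$ by the same formula with the coordinates in $I_{>k}$ replaced by zero. Property (i) is clear. The gradient has the form in (ii), with $g_i=\sigma_i\,\partial_i(\Theta\circ\Lambda)$.

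If $\sigma_j\ell_j>\Lambda/2$, then $\ell_j>0$ and $\sigma_i\ell_i\le\Lambda<2\sigma_j\ell_j$ for all $i$, so $j$ is active. This proves (ii). It also shows that inactive indices contribute nothing to (2.12), which proves (iii). Finally, $\ell_L\ge\eta$ implies $\Lambda\ge\sigma_L\eta$, and then $\sum_ig_i\ge\sigma_L\Theta'(\sigma_L\eta)>0$. □

The next lemma is the central step. It needs no bound on the initial point or on the time.

**Lemma 2.8.** *Let $c>0$ and $1\le k\le N$, and let $z\in E$ satisfy*

$$|\langle n_j-e_0,z\rangle|\le\eta\quad\text{for all } j\in I_{\ge k}. \tag{2.13}$$

*Let $z(t)$ solve $z'(t)=-c\nabla\Phi(z(t))$ with $z(0)=z$. Then no index of $I_{>k}$ is active at $z(t)$ for any $t\ge0$. Consequently, $z(\cdot)$ is also the gradient trajectory of $c\Phi_k$ starting at $z$.*

*Proof.* By Lemma 2.7(ii),

$$z(t)=z+\sum_ia_i(t)n_i,\qquad a_i(t)=c\int_0^tg_i(z(s))\,ds .$$

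Each $a_i$ is nondecreasing and grows only while $i$ is active. Write $\ell_i(t)$ for $\ell_i(z(t))$.

Suppose that the assertion fails, and let $t^*$ be the first time at which an index of $I_{>k}$ is active. Then $a_j=0$ on $[0,t^*]$ for $j\in I_{>k}$. Introduce the nonincreasing function

$$d(t)=b-(3k+1)\eta-\langle e_0,z\rangle-\sum_{i\in I_{<k}}a_i(t).$$

By (2.8), (2.9) and (2.13), there are constants $\eta_j\in[0,2\eta]$ such that, on $[0,t^*]$,

$$\ell_j(t)=d(t)+\eta_j-h\sum_{i\in I_k}q^{|i-j|}a_i(t),\qquad j\in I_k, \tag{2.14}$$

$$\ell_j(t)\le d(t)-\eta-\sum_{i\in I_k}a_i(t),\qquad j\in I_{>k}. \tag{2.15}$$

An active index has $\ell_j\ge0$, so (2.15) gives

$$d(t^*)\ge\eta+\sum_{i\in I_k}a_i(t^*). \tag{2.16}$$

Let $t_0\le t^*$ be the first time at which an index of $I_{\ge k}$ is active, and put $d_0=d(t_0)$. Then $d_0\ge d(t^*)\ge\eta$. By (2.14) and (2.15),

$$\ell_j(t)\le3d_0\qquad(j\in I_{\ge k},\ t_0\le t\le t^*). \tag{2.17}$$

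First, we show that the earlier blocks have little effect after $t_0$. Let $i\in I_{<k}$. By (2.11) and (2.17), $\ell_i(t_0)\le3\varepsilon d_0$. Since all the inner products are positive and $\|n_i\|^2=h\ge1$,

$$\ell_i(t)\le3\varepsilon d_0-\big(a_i(t)-a_i(t_0)\big),\qquad t\ge t_0 .$$

The function $a_i$ cannot grow while $\ell_i<0$. Hence $a_i(t)-a_i(t_0)\le3\varepsilon d_0$, and

$$d(t)\ge d_0-3(L-1)\varepsilon d_0,\qquad t\ge t_0. \tag{2.18}$$

Next, we bound from below the motion within block $k$. For $j\in I_k$, consider the nondecreasing function

$$y_j(t)=h\sum_{i\in I_k,\ i\le j}q^{j-i}a_i(t).$$

Let $t_j\in[t_0,t^*]$ be the first time at which an index larger than $j$ is active. At that time $a_i=0$ for all $i>j$, and $\ell_j\le3\varepsilon d_0$ by (2.11) and (2.17). Thus (2.14) and (2.18) yield

$$y_j(t^*)\ge y_j(t_j)=d(t_j)+\eta_j-\ell_j(t_j)\ge(1-3L\varepsilon)d_0. \tag{2.19}$$

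Renumber $I_k$ as $1,\dots,m$ and put $y_0=0$. Then $ha_j=y_j-qy_{j-1}$. Since $(1-q)(m-1)+1=h+q$, summing and using (2.19) gives

$$h\sum_{j=1}^ma_j(t^*)=(1-q)\sum_{j=1}^{m-1}y_j(t^*)+y_m(t^*)\ge(h+q)(1-3L\varepsilon)d_0 .$$

By (2.10), $\sum_{j\in I_k}a_j(t^*)\ge d_0\ge d(t^*)$. This contradicts (2.16). The last assertion follows from Lemma 2.7(iii). □

Let $E_0$ be either $\{0\}$ or $\mathbb Re_0$, and put

$$E_k=E_0+\operatorname{span}\{n_i:i\notin I_{>k}\}\quad(1\le k\le N),\qquad \eta'=\frac{\eta}{1+\max_j\|n_j-e_0\|}.$$

By (2.7), $n_j-e_0\perp E_{k-1}$ for $j\in I_{\ge k}$. Therefore, for $1\le k\le N+1$,

$$\operatorname{dist}(z,E_{k-1})\le\eta'\quad\text{implies (2.13)}. \tag{2.20}$$

For $c>0$ and a linear isometry $U:E\to H$, let $T_U$ be the gradient flow of $c\,\Phi\circ U^*$. It is a smooth gradient flow with $\mathcal F=\{x:U^*x\in K\}$. The mapping $U^*$ sends its trajectories to those of $c\Phi$.

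**Lemma 2.9.** *Let $H$ be separable and infinite-dimensional. Fix $c>0$, a linear isometry $U_0:E\to H$, and a randomized $N$-query method together with its known data. There is a linear isometry $U:E\to H$, equal to $U_0$ on $E_0$, such that the output for $T_U$ satisfies*

$$\operatorname{dist}(U^*\hat x,E_N)\le\eta' \tag{2.21}$$

*with probability at least $1-\eta$.*

*Proof.* Regard the output as query number $N+1$, and put $Z_0=H$. For $k=1,\dots,N+1$, we define an isometry $U_k$ and a closed subspace $Z_k$ of finite codimension.

Let $\xi_k$ be the random $k$th query when the method is run on $T_{U_{k-1}}$. The tails of its expansion in an orthonormal basis of $H$ tend to zero pointwise, and hence in probability. So there is a closed subspace $Z_k\subset Z_{k-1}$ of finite codimension, orthogonal to $U_{k-1}E_{k-1}$, with

$$\mathbb P\big(\|P_{Z_k}\xi_k\|>\eta'\big)\le\frac{\eta}{N+1}.$$

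Let $U_k$ agree with $U_{k-1}$ on $E_{k-1}$ and map $E_{k-1}^\perp$ isometrically into $Z_k$.

The spaces $E_k$ increase and the spaces $Z_k$ decrease. Hence $U_l(E_{k-1}^\perp)\subset Z_k$ for all $l\ge k$. With probability at least $1-\eta$, we therefore have

$$\operatorname{dist}(U_l^*\xi_k,E_{k-1})\le\|P_{Z_k}\xi_k\|\le\eta'\qquad(1\le k\le l\le N+1). \tag{2.22}$$

Fix an outcome for which (2.22) holds, and let $k\le N$ and $l\ge k$. By (2.20) and Lemma 2.8, the trajectory of $T_{U_l}$ from $\xi_k$ is the gradient trajectory of $c\,\Phi_k\circ U_l^*$. This function depends only on the restriction of $U_l$ to $E_k$, which equals that of $U_k$. So the answer to the query $\xi_k$ is the same for all $l\ge k$.

It follows by induction on $k$ that the first $k$ queries for $T_{U_l}$ are $\xi_1,\dots,\xi_k$ whenever $l\ge k-1$. Indeed, the first query does not depend on the semigroup. If the claim holds for $k$, then the first $k$ answers agree for all $l\ge k$, so the next query is $\xi_{k+1}$ for all these $l$.

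Take $U=U_{N+1}$. The output is $\xi_{N+1}$, and (2.22) gives (2.21). □

We can now solve problem (1.4) optimally.

**Theorem 2.10.** *Let $0<\lambda\le\infty$, $\alpha>0$ and $N\ge1$.*

(a) *Let $\{T(s)\}$ be a nonexpansive semigroup on $C$, let $B$ be maximal monotone and $\alpha$-strongly monotone, and let $p,v$ satisfy (1.4). Then the $N$-query method (1.6) satisfies*

$$\|x_{N+1}-p\|\le\frac{\|v\|}{\alpha\sqrt{N+1}}. \tag{2.23}$$

(b) *Let $H$ be separable and infinite-dimensional, $B=\alpha I$, $R>0$ and $0<\delta<1$. For every randomized $N$-query method, there is a smooth gradient flow for which the solution of (1.4) satisfies $\|v\|/\alpha=\|p\|\le R$ and*

$$\mathbb E\|\hat x-p\|\ge(1-\delta)\frac R{\sqrt{N+1}}. \tag{2.24}$$

*Proof.* (a) Put $R=\|v\|/\alpha$. Strong monotonicity gives $\|x_1-p\|\le R$. The mapping $(I+\tau_kB)^{-1}$ has Lipschitz constant $k/(k+1)$ and sends $p+\tau_kv$ to $p$. If $\|x_k-p\|^2\le R^2/k$, then Lemma 2.5 gives

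$$\|x_{k+1}-p\|^2\le\Big(\frac k{k+1}\Big)^2\Big(\frac{R^2}k+\frac{R^2}{k^2}\Big)=\frac{R^2}{k+1}.$$

So (2.23) follows by induction.

(b) Use the construction with $\rho=0$, $b=R$ and $E_0=\{0\}$. Let $z_0=P_K0$. Since $Re_0\in K$, we have $\|z_0\|\le R$. The last constraint gives $\langle e_0,z_0\rangle\ge R-3(N+1)\eta$. Hence

$$\|z_0-Re_0\|^2\le6(N+1)R\eta. \tag{2.25}$$

If $\lambda=\infty$, take any $c>0$ and put $\bar z=z_0$.

If $\lambda<\infty$, let $\bar z$ minimize $\frac\alpha2\|z\|^2+\lambda c\,\Phi(z)$. Comparison with $z_0$ gives $\|\bar z\|\le\|z_0\|$ and $\lambda c\,\Phi(\bar z)\le\alpha R^2/2$. As $c\to\infty$, every cluster point of $\bar z$ therefore lies in $K$ and equals $z_0$. Fix $c$ such that $\|\bar z-z_0\|\le\eta$.

Now take $U$ from Lemma 2.9. In both cases, the solution of (1.4) for $T_U$ is $p=U\bar z$, and $\|p\|\le R$. The vector $\kappa e_0-e_1-\dots-e_N$ is orthogonal to $E_N$, so

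$$\operatorname{dist}(Re_0,E_N)\ge\frac{\kappa R}{\sqrt{N+\kappa^2}}\ge\frac{\kappa R}{\sqrt{N+1}}.$$

By (2.21) and (2.25), with probability at least $1-\eta$,

$$\|\hat x-p\|\ge\|U^*\hat x-\bar z\|\ge\frac{\kappa R}{\sqrt{N+1}}-\sqrt{6(N+1)R\eta}-2\eta .$$

Choosing $\kappa=1-\delta/2$ and then $\eta$ small enough proves (2.24). □

For problem (1.1), put $P=P_{\mathrm{EP}(G)}$, which is determined by the known data. Starting from $x_1\in H$, compute

$$y_k=M_\infty x_k,\qquad x_{k+1}=Py_k,\qquad k=1,\dots,N. \tag{2.26}$$

Choose $j\le N$ for which $\|y_j-x_{j+1}\|$ is least, and return

$$\hat x=\frac{\sqrt N\,x_{j+1}+P\big(x_{N+1}+\sqrt N(y_j-x_{j+1})\big)}{1+\sqrt N}. \tag{2.27}$$

**Theorem 2.11.** *Let $N\ge1$ and $R>0$.*

(a) *If (1.1) has a solution $p$ with $\|x_1-p\|\le R$, then (2.26)–(2.27) gives $\hat x\in\mathrm{EP}(G)$ and*

$$\operatorname{err}(\hat x)\le\frac R{1+\sqrt N}. \tag{2.28}$$

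(b) *Let $H$ be separable and infinite-dimensional, let $C_1$ be a closed hyperplane through $x_1=0$, and let $G=0$ and $0<\delta<1$. For every randomized $N$-query method, there is a smooth gradient flow such that (1.1) has a solution of norm at most $R$ and*

$$\min\{\mathbb E\operatorname{err}(\hat x),\ \mathbb E\operatorname{res}(\hat x)\}\ge(1-\delta)\frac R{1+\sqrt N}. \tag{2.29}$$

(c) *Statement (b) also holds with (2.29) replaced by $\mathbb E\operatorname{dist}(\hat x,\mathrm{EP}(G)\cap\mathcal F)\ge(1-\delta)R$.*

*Proof.* (a) By Lemma 2.1 and (2.3),

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\|y_k-x_{k+1}\|^2 .$$

Put $w=\sqrt N(y_j-x_{j+1})$. Summation and the choice of $j$ give

$$\|x_{N+1}-p\|^2+\|w\|^2\le R^2. \tag{2.30}$$

Let $x'=P(x_{N+1}+w)$ and $n=x_{N+1}+w-x'$. Then $\langle n,p-x'\rangle\le0$ and $x'-x_{N+1}=w-n$. Hence

$$\begin{aligned}\|w+p-x'\|^2&=\|p-x_{N+1}\|^2+2\langle n,p-x_{N+1}\rangle+\|n\|^2\\&\le\|p-x_{N+1}\|^2+2\langle n,w\rangle-\|n\|^2\\&\le\|p-x_{N+1}\|^2+\|w\|^2\le R^2 .\end{aligned}$$

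By convexity, $\hat x\in\mathrm{EP}(G)$ and $\hat y=(\sqrt N\,y_j+p)/(1+\sqrt N)\in\mathcal F$. Since $(1+\sqrt N)(\hat y-\hat x)=w+p-x'$, we obtain (2.28).

(b) Use the construction with $E_0=\mathbb Re_0$, $\rho>0$ and

$$b=R\,(N\kappa^{-2}+\rho^{-2})^{-1/2}. \tag{2.31}$$

Along a gradient trajectory $z(t)$ of $c\Phi$, the derivative of $\ell_L(z(t))$ is at most $-c\sum_ig_i(z(t))$. By Lemma 2.7(iv), we can fix $c$ so that this derivative is at most $-b$ wherever $\ell_L\ge\eta$. Then every trajectory satisfies

$$\ell_L(z(0))-\ell_L(z(1))\ge\min\{\ell_L(z(0))-\eta,\ b\}. \tag{2.32}$$

Choose $U_0$ so that $U_0e_0$ is normal to $C_1$, and take $U$ from Lemma 2.9. The vector

$$z^*=\frac b\kappa(e_1+\dots+e_N)+\frac b\rho e_{N+1}$$

has norm $R$, is orthogonal to $e_0$, and lies in $K$. Thus $Uz^*$ solves (1.1) for $T_U$.

Suppose that (2.21) holds, and put $z=U^*\hat x$ and $t=|\langle e_0,z\rangle|$. Since $\mathrm{EP}(G)=C_1$ and $S_1=P_{C_1}$,

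$$\operatorname{dist}(\hat x,\mathrm{EP}(G))=\|\hat x-S_1\hat x\|=t .$$

By (2.20), $\rho|\langle e_{N+1},z\rangle|\le\eta$, so $\ell_L(z)\ge b-(3N+4)\eta-t$. The function $\ell_L$ has Lipschitz constant $\sqrt{1+\rho^2}$ and is nonpositive on $K$. Together with (2.32), this shows that both $\operatorname{dist}(\hat x,\mathcal F)$ and $\|\hat x-T_U(1)\hat x\|$ are at least

$$\frac{b-(3N+5)\eta-t}{\sqrt{1+\rho^2}}.$$

Adding $t$, we find that, with probability at least $1-\eta$,

$$\min\{\operatorname{err}(\hat x),\operatorname{res}(\hat x)\}\ge\frac{b-(3N+5)\eta}{\sqrt{1+\rho^2}} .$$

For $\rho=N^{-1/4}$, formula (2.31) gives

$$\frac b{\sqrt{1+\rho^2}}\ge\frac{\kappa R}{\sqrt{(N+\sqrt N)(1+1/\sqrt N)}}=\frac{\kappa R}{1+\sqrt N}.$$

Take $\kappa=1-\delta/2$ and then $\eta$ small enough.

(c) Keep the construction of (b), with $\kappa=1/2$ and $\rho>0$ still to be chosen. Every solution $p$ of (1.1) satisfies $\langle e_0,U^*p\rangle=0$ and $\ell_L(U^*p)\le0$. Thus $\rho\langle e_{N+1},U^*p\rangle\ge b-3(N+1)\eta$. On the event (2.21), it follows that

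$$\|\hat x-p\|\ge\frac{b-(3N+4)\eta}{\rho}.$$

By (2.31), $b/\rho\to R$ as $\rho\to0$. Choose $\rho$ small and then $\eta$ small. □

**Remarks.** (a) The lower bounds persist if a query also returns the germ of $\Psi$ along the trajectory, because the equality in Lemma 2.7(iii) holds on an open set. They also persist if each query is replaced by any finite batch of simultaneous queries. One chooses $Z_k$ in Lemma 2.9 for the whole batch.

(b) For deterministic methods, one may take for $Z_k$ the orthogonal complement of $U_{k-1}E_{k-1}+\operatorname{span}\{\xi_1,\dots,\xi_k\}$. Then $\dim H\ge\dim E+N+1$ suffices, and this is $O(N)$ for fixed $\delta$.

(c) A large constant $c$ is needed only for finite $\lambda$ in Theorem 2.10(b) and for the residual in Theorem 2.11(b). In the other lower bounds, $c$ is arbitrary and $\nabla\Psi$ can be made $1$-Lipschitz.

(d) Suppose that a query returns $P_{\mathcal F}x$ instead of (1.3). The accelerated projected gradient method [20], applied to $\frac12\operatorname{dist}(\cdot,\mathcal F)^2$ on $\mathrm{EP}(G)$, then gives $\operatorname{err}\le2R/(N+1)$. The same rate is available from the trajectories of an affine semigroup on $H$, because $M_\infty=P_{\mathcal F}$ in that case. So the slower rate for (1.7) is caused by nonlinearity.

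Taking $B=I-f$ in Theorem 2.10 gives an optimal viscosity method.

**Corollary 2.12.** *Let $f$ be a contraction of $H$ with constant $\theta\in[0,1)$, and let $0<\lambda\le\infty$, with $\mathcal F\ne\emptyset$ if $\lambda=\infty$. Let $p=J_\lambda f(p)$. Starting from the fixed point $x_1$ of $f$, define*

$$x_{k+1}=\mu_kf(x_{k+1})+(1-\mu_k)M_{\lambda/((1-\theta)k)}\,x_k,\qquad\mu_k=\frac1{1+(1-\theta)k}.$$

*Then*

$$\|x_{N+1}-p\|\le\frac{\|p-f(p)\|}{(1-\theta)\sqrt{N+1}}.$$

*In particular, for finite $\lambda$ and $x_1=u$, the explicit iteration*

$$x_{k+1}=\frac u{k+1}+\frac{k^2}{(k+1)\lambda}\int_0^\infty e^{-ks/\lambda}\,T(s)P_Cx_k\,ds \tag{2.33}$$

*satisfies $\|x_{N+1}-J_\lambda u\|\le\|u-J_\lambda u\|/\sqrt{N+1}$. If $H$ is separable and infinite-dimensional, no $N$-query method satisfies either estimate with a smaller constant for all data.*

*Proof.* The operator $B=I-f$ is continuous and $(1-\theta)$-strongly monotone, so it is maximal monotone. Apply Theorem 2.10(a) with $v=p-f(p)$. Iteration (2.33) is the case $f\equiv u$. For optimality, apply Theorem 2.10(b) with $f=\theta I$. □

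Finally, we return to (1.2). The conditions below admit the parameters suggested in [1, Remark (a)], with $r_k\ge1$ and $s_k\ge2$.

**Corollary 2.13.** *In (1.2), let $f$ have contraction constant $\theta$, and suppose that*

$$\mu_k+\beta_k+\gamma_k=1,\quad 0\le\mu_k\le\frac1{k+3},\quad\beta_k,\gamma_k\ge\frac14,\quad r_k\ge1,\quad s_k\ge2 .$$

*Let $p$ solve (1.1), and put $R=\max\{\|x_1-p\|,\ \|f(p)-p\|/(1-\theta)\}$. Then*

$$\min_{k\le N}\operatorname{res}(P_Cu_k)\le\frac{72R}{\sqrt N}.$$

*If $f\equiv x_1$, $\theta=0$, and $H$ is separable and infinite-dimensional, this bound is optimal up to an absolute factor among all randomized $N$-query methods.*

*Proof.* As in [1], induction gives $\|x_k-p\|\le R$ and $\|f(u_k)-p\|\le R$. Put $w_k=P_Cu_k$ and

$$X_k=\|x_k-u_k\|,\qquad Y_k=\|u_k-w_k\|,\qquad W_k^2=\frac1{s_k}\int_0^{s_k}\|x_k-T(s)w_k\|^2ds .$$

Lemmas 2.1 and 2.2 give $\|T(s)w_k-p\|^2\le\|x_k-p\|^2-X_k^2-Y_k^2$. By Jensen's inequality and the identity for the squared norm of a convex combination,

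$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2+\mu_kR^2-\tfrac1{16}(X_k^2+Y_k^2+W_k^2).$$

Sum over $N/2\le k\le N$. There are at least $N/2$ terms, and the corresponding $\mu_k$ have sum at most one. So some $k\le N$ satisfies

$$X_k^2+Y_k^2+W_k^2\le64R^2/N. \tag{2.34}$$

Let $r\ge1$, $a=\|x-S_1x\|$ and $a'=\|x-S_rx\|$. Testing the inequalities (2.1) for $S_1x$ and $S_rx$ against each other and using (A2) gives $a^2+a'^2/r\le(1+1/r)aa'$. Hence $a\le a'$. Since $I-S_1$ is nonexpansive,

$$\|w_k-S_1w_k\|\le\|w_k-x_k\|+\|x_k-S_1x_k\|\le2X_k+Y_k .$$

For $0\le t\le1$, we also have

$$\|T(t)w_k-w_k\|\le\|T(s)w_k-w_k\|+\|T(s+t)w_k-w_k\| .$$

The average of the right side over $s\in[0,s_k/2]$ is at most $4(X_k+Y_k+W_k)$. Therefore, by (2.34),

$$\operatorname{res}(w_k)\le6X_k+5Y_k+4W_k\le\frac{72R}{\sqrt N}.$$

The residual of $w_k$ is determined by $G$ and the query at $u_k$, so selecting the best $w_k$ is an $N$-query method. If $f\equiv x_1$ and $\theta=0$, then $R=\|x_1-p\|$, and optimality follows from Theorem 2.11(b). □
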